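# Stationary Kernel Selection and Training via Difference Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Circulant approximation makes kernel selection fast, but its consistency guarantees require a nearly regular grid, a decaying kernel, decaying labels, and the square loss. This article ties such speed to a single property of the data, the size of the difference set $D=X-X$ of the $l$ inputs. We consider distinct inputs with integer coordinates, normalized stationary kernels, and convex losses, and we write $\rho=|D|/l$. For smooth losses and a regularization parameter $\mu\ge 1/l$, we train the machine and compute its selection criterion to high precision in expected time $\widetilde O(|D|)$. For the hinge loss, accuracy $\varepsilon$ costs a further factor of at most $1/\varepsilon$. Selection to accuracy $\varepsilon$ takes expected time $\widetilde O(\rho\mu^{-1}\varepsilon^{-2})$ per candidate. These bounds follow a preprocessing step shared by all kernels. On any constant fraction of a grid of fixed dimension, $\rho$ is bounded. The main tool is a coordinate method that converges at nearly the randomized rate in an order that is only pairwise independent. For the square loss, we prove three converses. At $\mu=1/l$, precise selection needs $\Omega(|D|)$ kernel evaluations on every input set. At constant accuracy, the exponents in $\rho/\mu$ are optimal in the worst case for $\rho\lesssim1/\mu$. Finally, if all stationary kernels on $X$ can be trained at $\mu=1/l$, to accuracy $\log^{-4}l$, with quasi-linearly many evaluations, then almost all of $X$ has a quasi-linear difference set.**

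***Index Terms*— Approximate consistency, circulant matrices, difference sets, kernel selection, pairwise independence.**

## I. Introduction

THE KERNEL of a learning machine is usually chosen by computing a criterion for each candidate and keeping the best. A standard criterion is the optimal value of the regularized empirical error [1], [2]. Computing it accurately amounts to training the machine, and general training methods read all $l^2$ entries of the kernel matrix.

Ding *et al.* [1] proposed to compute the criterion from an approximate matrix, and they asked when and how fast the result approaches the accurate value. Their multilevel circulant matrix (MCM) algorithm runs in $O(l\log l)$ time. Its consistency is proved for the square loss under three restrictions. The inputs lie close to a complete grid, the kernel decays exponentially, and the labels decay exponentially away from the center of the grid. This leaves a basic question: on which data is circulant speed possible for all stationary kernels and all labels?

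We answer the question in terms of the difference set $D=\{x-x':x,x'\in X\}$ and the ratio $\rho=|D|/l$, which lies between 1 and $l$. A subset of density $\pi$ in a $p$-level grid has $\rho<2^p/\pi$, whatever the pattern of missing points. So does any injective linear image of it, in any dimension. Measurements at $s$ arbitrary sites and at common, equally spaced times have $\rho<2s$. Our algorithms need not be told any such structure.

Under the normalizations of Section IV, and after a preprocessing step shared by all kernels, we obtain the following results.

1. *Training.* For $\mu\ge1/l$, kernel ridge regression (KRR) and kernel logistic regression can be solved to high precision in expected time $\widetilde O(|D|)$. The support vector machine (SVM) can be solved to accuracy $\varepsilon$ in expected time $\widetilde O(|D|/\varepsilon)$ (Theorem 3). No smoothness, decay, or spectral density of the kernel is used.
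2. *Selection.* For every $\mu\le1$, selection to accuracy $\varepsilon$ takes expected time $\widetilde O(\rho\mu^{-1}\varepsilon^{-2})$ per candidate (Theorem 4).
3. *Optimality.* For KRR with $\mu=1/l$, selection to accuracy $1/(10l)$ needs $\Omega(|D|)$ kernel evaluations on every input set (Theorem 5). For every $\eta>0$, there is a constant accuracy at which $\Omega(\rho^{1-\eta}/\mu)$ evaluations are needed in the worst case, for $\rho\lesssim1/\mu$ (Theorem 6).
4. *Necessity.* Suppose that KRR with $\mu=1/l$ can be trained to expected accuracy $\log^{-4}l$ with $\widetilde O(l)$ evaluations, for all kernels that are stationary and positive semidefinite on $X$. Then deleting $o(l)$ points leaves a difference set of size $\widetilde O(l)$ (Theorem 7).

Sections II and III discuss earlier work. Section IV presents the criteria, and Section V proves approximate consistency. Section VI develops the algorithms. Section VII proves the lower bounds, and Section VIII concludes.

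## II. Related Work

MCM approximation of kernel matrices was analyzed in [3]. On a complete one-dimensional grid, KRR is a Toeplitz system and has quasi-linear direct solvers; see [4] and its references. Hierarchical solvers have recently been extended to a related two-dimensional problem [5]. On multilevel or incomplete grids, a common method is conjugate gradients with a circulant preconditioner [6], [7]. Its fast convergence depends on the spectral density, and such preconditioners have inherent limitations with more than one level [8].

Without assumptions on the kernel, the standard bounds are polynomially larger than ours. Take a constant fraction of a grid and $\mu=1/l$. Stochastic dual coordinate ascent (SDCA) costs $\widetilde O(l^2)$ [9]. Accelerated gradient descent with the fast Fourier transform (FFT) costs $\widetilde O(l^{3/2})$. For KRR, at most $l^{1/3}$ eigenvalues exceed $l^{2/3}$, so conjugate gradients cost $\widetilde O(l^{4/3})$ in exact arithmetic [10]. Theorem 3 gives $\widetilde O(l)$.

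Nyström methods use a number of columns proportional to the effective dimension [11], which can be of order $1/\mu$. Optimal values can also be estimated from an independent subsample, as in [12]. For our criterion, this takes about $1/\mu$ points and $1/\mu^2$ entries at constant accuracy. Theorem 4 gives $\widetilde O(1/\mu)$ when $\rho$ is bounded.

Lower bounds on the number of kernel evaluations were proved in [13] and [14]. They concern training on specially constructed data. Theorems 5 and 6 concern the choice between two kernels, and Theorems 5 and 7 apply to every input set.

## III. Relations to Previous Works

The two square-loss criteria and the notion of approximate consistency come from [1]. This article differs from [1] in three ways. First, it uses circulant matrices to represent submatrices exactly, so there is no boundary error to control. Second, it covers general convex losses and arbitrary sets of integer inputs. Third, it proves lower bounds. The small perturbations of a grid allowed in [1] can make $D$ large, and we claim no speedup for such inputs.

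Several ingredients are borrowed. The coordinate update and its potential function are those of dual-free SDCA [15]. A fixed cyclic order can be far slower than a random one [16], and orders have been analyzed through partial sums of gradients in [17]. Averaging an iterate with its starting point goes back to Mann [18], and a nested version appears in [19]. The recursive evaluation of a sweep follows relaxed multiplication [20].

Slicing a set by a random character is standard in additive combinatorics [21], and hashing by primes is standard in sparse convolution [22], [23]. Theorem 6 uses the Forrelation problem [24], its lower bound [25], and a block tridiagonal encoding of the kind used in [26]. The last step of Theorem 7 is the usual path-counting argument [21].

To our knowledge, the new algorithmic step is Theorem 2. It shows that slight averaging at every scale makes pairwise independence sufficient for convergence. An order with so little randomness can retain the additive structure that the FFT needs.

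## IV. Kernel Selection Criteria

Let $X=\{x_1,\dots,x_l\}\subset\mathbb Z^d$ consist of distinct points. Data of finite precision take this form after scaling. A *stationary kernel on* $X$ is a function $\kappa(x,x')=k(x-x')$ such that $k(0)\le1$ and $\mathbf K=[k(x_i-x_j)]$ is symmetric and positive semidefinite. We call it *global* if $k$ extends to a continuous positive definite function on $\mathbb R^d$. Our algorithms do not require this. A *kernel evaluation* returns one entry of $\mathbf K$, that is, one value $k(z)$ with $z\in D$.

The label of $x_i$ enters through a convex loss $V_i:\mathbb R\to[0,\infty)$ with $V_i(0)\le1$. The loss is $\beta$-smooth if $V_i'$ is $\beta$-Lipschitz, in which case $(V_i')^2\le2\beta V_i$. We call the losses *standard* if they are all 2-smooth or all 1-Lipschitz. The square loss $(t-y_i)^2$ with $|y_i|\le1$, the logistic loss, and the hinge loss are standard.

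With $\mathcal H$ the reproducing kernel Hilbert space of $\kappa$, the criterion is

$$\mathcal C(\mathbf K)=\min_{f\in\mathcal H}\mathcal E(f),\qquad \mathcal E(f)=\frac1l\sum_{i=1}^lV_i(f(x_i))+\mu\|f\|_{\mathcal H}^2. \tag{1}$$

We write $f^*$ for the minimizer and $f_\alpha=\sum_i\alpha_i\kappa(x_i,\cdot)$. Since $\mathcal C(\mathbf K)\le\mathcal E(0)\le1$, we have $|f^*(x_i)|\le\|f^*\|_{\mathcal H}\le\mu^{-1/2}$. *Selection to accuracy* $\varepsilon$ means returning one of $N$ candidates whose criterion is within $\varepsilon$ of the smallest.

Let $\mathbf K_\mu=\mathbf K+\mu l\mathbf I$. For the square loss, (1) is the criterion $\mathcal C_{\rm ree}(\mathbf K)=\mu y^{\mathrm T}\mathbf K_\mu^{-1}y$ of [1]. The second criterion of [1], for noiseless outputs $\dot y$ and noise variance $\sigma^2$, is

$$\mathcal C_{\rm ipe}(\mathbf K)=\mu^2l\,\|\mathbf K_\mu^{-1}\dot y\|^2+\frac{\sigma^2}{l}\operatorname{trace}(\mathbf K^2\mathbf K_\mu^{-2}).$$

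Time is counted in exact arithmetic operations. Losses and their derivatives are evaluated at unit cost, as are the Moreau envelopes of nonsmooth losses. The notation $\widetilde O$ hides factors polynomial in the bit length of the coordinates and in the logarithms of the other parameters.

## V. Approximate Consistency

Draw $\xi\in[0,1)^d$ and $b\in[0,1)$ uniformly and independently, and define

$$h(x)=\langle\xi,x\rangle+b \pmod 1 .$$

We only ever need to know which of several intervals contains $h(x)$, so the digits of $\xi$ and $b$ can be drawn on demand.

*Lemma 1:* The values $h(x_1),\dots,h(x_l)$ are uniform and pairwise independent. For $0<t\le1$, the set

$$D_t=\{z\in D\setminus\{0\}:\operatorname{dist}(\langle\xi,z\rangle,\mathbb Z)<t\}$$

satisfies $\mathbb E|D_t|\le2t|D|$. If $S\subseteq X$ and $h(S)$ lies in a half-open interval of length $t$, then $S-S\subseteq D_t\cup\{0\}$.

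*Proof:* For a nonzero integer vector $z$, the number $\langle\xi,z\rangle$ is uniform modulo 1. Moreover, $h(x)$ is uniform and independent of $\xi$, and $h(x')-h(x)=\langle\xi,x'-x\rangle$ modulo 1. All claims follow. ■

*Definition 1:* For $1\le n\le l$, the *slice* is $S=\{x\in X:h(x)<n/l\}$. The *approximate criterion* is

$$\widetilde{\mathcal C}(\mathbf K)=\min_{f\in\mathcal H}\widetilde{\mathcal E}(f),\qquad\widetilde{\mathcal E}(f)=\frac1n\sum_{x_i\in S}V_i(f(x_i))+\mu\|f\|_{\mathcal H}^2 .$$

An independent sample of $n$ points can have about $n^2$ differences, even on a grid. Theorem 1 shows that a slice preserves both the criterion and the ratio $\rho$.

*Theorem 1:* For standard losses and $0<\mu\le1$,

$$\mathbb E\,|\widetilde{\mathcal C}(\mathbf K)-\mathcal C(\mathbf K)|\le\frac2{\sqrt{\mu n}}+\frac1{\mu n},\qquad\mathbb E|S-S|\le1+2\rho n .$$

*Proof:* The second bound is Lemma 1 with $t=n/l$.

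For the first, let $w_i=\mathbb 1[x_i\in S]/n-1/l$. These variables are centered and uncorrelated, and $\mathbb Ew_i^2\le1/(nl)$. Put $v_i=V_i(f^*(x_i))$, so that $\sum_iv_i\le l$. By optimality, there are subgradients $g_i\in\partial V_i(f^*(x_i))$ with

$$\frac1l\sum_ig_i\kappa(x_i,\cdot)+2\mu f^*=0 .$$

Hence $G=\sum_iw_ig_i\kappa(x_i,\cdot)$ is a subgradient of $\widetilde{\mathcal E}$ at $f^*$. Strong convexity gives

$$\widetilde{\mathcal E}(f^*)-\frac{\|G\|_{\mathcal H}^2}{4\mu}\le\widetilde{\mathcal C}(\mathbf K)\le\widetilde{\mathcal E}(f^*). \tag{2}$$

Either $g_i^2\le4v_i$ for all $i$, or $g_i^2\le1$ for all $i$. In both cases $\mathbb E\|G\|_{\mathcal H}^2\le4/n$.

Standard losses satisfy $V_i(t)\le(1+|t|)^2$, because either $\sqrt{V_i}$ or $V_i$ is 1-Lipschitz. Thus $v_i\le4/\mu$. It follows that $\widetilde{\mathcal E}(f^*)-\mathcal C(\mathbf K)=\sum_iw_iv_i$ has second moment at most $4/(\mu n)$. Inserting both bounds in (2) proves the theorem. ■

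In the terminology of [1], the approximate criterion is strongly consistent in expectation whenever $\mu n\to\infty$.

## VI. Kernel Selection Algorithms

### A. Exact Circulant Representation

We use the following result [23]. The convolution of two nonnegative integer vectors, given in sparse form, can be computed deterministically in time linear in the number of nonzero outputs, up to factors polynomial in the bit lengths of indices and entries. In particular, $S-S$ can be computed in time $\widetilde O(|S-S|)$ for $S\subset\mathbb Z$.

*Preprocessing:* Let $\psi(x)=\langle a,x\rangle$, where $a$ is uniform in $\{1,\dots,\lceil l^4/\delta\rceil\}^d$. Two distinct elements of $D$ collide with probability at most $\delta/l^4$. So $\psi$ is injective on $D$, and hence on $X$, with probability at least $1-\delta/2$. We stop with failure if two inputs collide.

One convolution gives $\psi(D)$ and the number of representations $z=x-x'$ of each element. Translate $X$ so that its coordinates are positive. For each coordinate $s$, two weighted convolutions give the sums of $x_s$ and of $x'_s$ over these representations, and hence give $z_s$. Thus $D$ is listed in time $\widetilde O(d|D|)$, independently of the kernel.

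Each kernel is then tabulated with at most $|D|$ evaluations. Replacing $X$ by $\psi(X)$, we may assume that $d=1$.

*Lemma 2:* For nonempty $S\subseteq X$, the principal submatrix $\mathbf K_S$ can be multiplied by a vector in expected time $\widetilde O(|S-S|)$.

*Proof:* Let $E=S-S$, and let $B\ge1$ bound the bit length of the elements of $E-E$. Choose $r$ uniformly among the first $2B|E|$ primes. Call $z\in E$ *isolated* if no other element of $E$ is congruent to it modulo $r$. A nonzero $B$-bit integer has at most $B$ prime factors, so each $z$ is isolated with probability at least $1/2$.

Draw primes $r_1,r_2,\dots$ until every $z$ has been isolated. This takes $O(\log(2|E|))$ rounds in expectation. If $z$ is first isolated in round $j$, set $u_j(z\bmod r_j)=k(z)$. Set all other values of $u_j$ to zero. Then

$$k(x-x')=\sum_ju_j\big((x-x')\bmod r_j\big),\qquad x,x'\in S .$$

Equivalently, $\mathbf K_S=\sum_j\mathbf P_j^{\mathrm T}\mathbf U_j\mathbf P_j$, where $\mathbf P_j$ sends each point to its residue and $\mathbf U_j$ is circulant of order $r_j=\widetilde O(|E|)$. Each term is applied by the FFT. ■

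### B. Training in a Pairwise Independent Order

Assume that the losses are $\beta$-smooth, and define

$$\varphi_i=V_i'/\beta,\qquad\lambda=2\mu l/\beta,\qquad\mathbf A=\mathbf K+\lambda\mathbf I,\qquad\|v\|_{\mathbf A}^2=v^{\mathrm T}\mathbf Av .$$

Each $\varphi_i$ is nondecreasing and 1-Lipschitz. The optimality condition for (1) says that $f^*=f_{\alpha^*}$ with $\alpha_i^*=-V_i'(f^*(x_i))/(2\mu l)$. Therefore

$$\varphi_i\big((\mathbf K\alpha^*)_i\big)+\lambda\alpha_i^*=0\quad\text{for all } i. \tag{3}$$

For the square loss, $\beta=2$ and $\alpha^*=\mathbf K_\mu^{-1}y$. In general, $(V_i')^2\le2\beta V_i$ implies

$$\|\alpha^*\|_{\mathbf A}^2\le\|f^*\|_{\mathcal H}^2+\frac1{\mu l}\sum_iV_i(f^*(x_i))\le\frac1\mu. \tag{4}$$

The *cells* of level $j$ are the $2^j$ sets $\{x\in X:h(x)\in[c2^{-j},(c+1)2^{-j})\}$. They are the nodes of a binary tree, and $S_0,S_1$ denote the children of a cell $S$. We set

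$$L=\lceil2\log_2l\rceil+1,\qquad\theta=\frac L{L+1},\qquad\gamma=\frac1{12L(\lambda+L)} .$$

Algorithm 1 updates every coordinate once, in increasing order of $h$. Whenever it finishes a cell, it shrinks the increment accumulated in that cell by the factor $\theta$. A call on $S$ reads its vector argument only on $S$ and returns a vector supported on $S$.

---

**Algorithm 1** Damped Sweep

**Input:** A coefficient vector $\alpha$;
**Output:** A new coefficient vector $\alpha^+$;

1. Draw $h$ until no cell of level $L$ contains two points;
2. **Return** $\alpha^+=\alpha+\mathrm{Visit}(X,0,\mathbf K\alpha)$;

**Procedure** $\mathrm{Visit}(S,j,f)$:

3. **if** $S=\emptyset$ **then return** $0$;
4. **if** $j=L$ and $S=\{x_i\}$ **then return** the vector whose only nonzero entry is $u_i=-\gamma(\varphi_i(f_i)+\lambda\alpha_i)$;
5. $u^0=\mathrm{Visit}(S_0,j+1,f)$;
6. $u^1=\mathrm{Visit}(S_1,j+1,f+\mathbf Ku^0)$;
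7. **return** $\theta(u^0+u^1)$;

---

Let $e=\alpha-\alpha^*$, and let $e_S$ agree with $e$ on $S$ and vanish elsewhere. Define

$$W_S=\sum_{S'}e_{S'}^{\mathrm T}\mathbf Ke_{S'},$$

where $S'$ ranges over the nodes strictly below $S$, down to level $L$. The next lemma is deterministic.

*Lemma 3:* Let $a\in\mathbb R^l$ agree with $e$ on a cell $S$ of level $j$, and let $u=\mathrm{Visit}(S,j,\mathbf K(\alpha^*+a))$. With $c_j=\gamma\theta^{L-j}$,

$$\|a+u\|_{\mathbf A}^2+\frac1L\|u\|_{\mathbf A}^2\le\|a\|_{\mathbf A}^2-c_j\lambda\big(2e_S^{\mathrm T}\mathbf Ka+\lambda\|e_S\|^2\big)+L\gamma^2\lambda^2W_S. \tag{5}$$

*Proof:* The claim is trivial for an empty cell. We use downward induction on $j$.

Let $j=L$ and $S=\{x_i\}$. Put $s=(\mathbf Ka)_i$ and

$$v=\varphi_i\big((\mathbf K\alpha^*)_i+s\big)-\varphi_i\big((\mathbf K\alpha^*)_i\big).$$

Since $\varphi_i$ is nondecreasing and 1-Lipschitz, $vs\ge v^2$. By (3), $u_i=-\gamma g$ with $g=v+\lambda e_i$. Also $(\mathbf Aa)_i=s+\lambda e_i$, and

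$$g(s+\lambda e_i)\ge\lambda e_is+v^2+\lambda e_iv+\lambda^2e_i^2\ge\lambda e_is+\tfrac12g^2+\tfrac12\lambda^2e_i^2 .$$

Using $\mathbf A_{ii}\le1+\lambda$, we obtain

$$\|a+u\|_{\mathbf A}^2+\frac1L\|u\|_{\mathbf A}^2-\|a\|_{\mathbf A}^2\le-\gamma\lambda(2e_is+\lambda e_i^2)-\gamma g^2+2\gamma^2(1+\lambda)g^2 .$$

Because $2\gamma(1+\lambda)\le1$, this proves (5) at level $L$.

Now let $j<L$ and $c=c_{j+1}\le\gamma$. Apply (5) to $S_0$ with the vector $a$. Then apply it to $S_1$ with the vector $a+u^0$, which agrees with $e$ on $S_1$. Add the two inequalities and drop the term $\|u^1\|_{\mathbf A}^2/L$. With $w=u^0+u^1$, the result is

$$\begin{aligned}\|a+w\|_{\mathbf A}^2+\frac1L\|u^0\|_{\mathbf A}^2\le{}&\|a\|_{\mathbf A}^2-c\lambda\big(2e_S^{\mathrm T}\mathbf Ka+\lambda\|e_S\|^2\big)\\&-2c\lambda\,e_{S_1}^{\mathrm T}\mathbf Ku^0+L\gamma^2\lambda^2(W_{S_0}+W_{S_1}).\end{aligned}$$

Since $0\preceq\mathbf K\preceq\mathbf A$, the cross term satisfies

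$$-2c\lambda\,e_{S_1}^{\mathrm T}\mathbf Ku^0\le\frac1L\|u^0\|_{\mathbf A}^2+L\gamma^2\lambda^2e_{S_1}^{\mathrm T}\mathbf Ke_{S_1}.$$

Consequently,

$$\|a+w\|_{\mathbf A}^2\le\|a\|_{\mathbf A}^2-c\lambda\big(2e_S^{\mathrm T}\mathbf Ka+\lambda\|e_S\|^2\big)+L\gamma^2\lambda^2W_S. \tag{6}$$

The returned vector is $u=\theta w$, and $(1+1/L)\theta=1$. Expanding the squares gives the identity

$$\|a+u\|_{\mathbf A}^2+\frac1L\|u\|_{\mathbf A}^2=(1-\theta)\|a\|_{\mathbf A}^2+\theta\|a+w\|_{\mathbf A}^2 .$$

Substituting (6) and using $\theta c=c_j$ proves (5). ■

The damping in step 7 produces the extra term on the left of (5), which pays for the cross term one level higher. The remaining error $W_X$ involves only the vector $e$, which is fixed before $h$ is drawn. This is why pairwise independence suffices.

*Theorem 2:* For every positive semidefinite $\mathbf K$ with diagonal at most 1, and every $\alpha$, Algorithm 1 satisfies

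$$\mathbb E\|\alpha^+-\alpha^*\|_{\mathbf A}^2\le\Big(1-\frac{\lambda}{72L(\lambda+L)}\Big)\|\alpha-\alpha^*\|_{\mathbf A}^2 .$$

This remains true if $h$ is replaced by any random function whose values are uniform and pairwise independent.

*Proof:* Apply (5) at the root with $a=e$. Since $\theta^L\ge1/3$,

$$\|\alpha^+-\alpha^*\|_{\mathbf A}^2\le\Big(1-\frac{\gamma\lambda}3\Big)\|e\|_{\mathbf A}^2+L\gamma^2\lambda^2W_X .$$

For an unconditioned $h$, two distinct points share a cell of level $j$ with probability exactly $2^{-j}$. Hence

$$\mathbb E\sum_{S\text{ of level }j}e_S^{\mathrm T}\mathbf Ke_S=2^{-j}e^{\mathrm T}\mathbf Ke+(1-2^{-j})\sum_i\mathbf K_{ii}e_i^2 .$$

Summing over $1\le j\le L$ gives at most $e^{\mathrm T}\mathbf Ke+L\|e\|^2\le(1+L/\lambda)\|e\|_{\mathbf A}^2$.

Step 1 accepts $h$ with probability at least $1-\binom l22^{-L}\ge1/2$. As $W_X\ge0$, conditioning on acceptance at most doubles its expectation. The contraction factor is therefore at most

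$$1-\frac{\gamma\lambda}3+2L\gamma^2\lambda(\lambda+L)=1-\frac{\gamma\lambda}6 .$$

This is the stated bound. ■

*Theorem 3:* Let $\kappa$ be a stationary kernel on $X$, let $\mu>0$, and let the losses be $\beta$-smooth. With probability at least $1-\delta$, one can compute $\alpha$ and $\mathcal E(f_\alpha)$ such that

$$\mathcal E(f_\alpha)\le\mathcal C(\mathbf K)+\varepsilon,\qquad\|\alpha-\alpha^*\|\le\varepsilon .$$

After preprocessing in time $\widetilde O(d|D|)$, this takes at most $|D|$ kernel evaluations and expected time

$$\widetilde O\Big(|D|\Big(1+\frac\beta{\mu l}\Big)\Big).$$

For 1-Lipschitz losses, the first guarantee holds at the same cost with $\beta=1/\varepsilon$.

*Proof:* Start at $\alpha=0$ and repeat Algorithm 1 with independent randomness. By Theorem 2, (4), and Markov's inequality, $O\big(L(1+L/\lambda)\log(2+1/(\mu\delta\zeta))\big)$ sweeps give $\|e\|_{\mathbf A}^2\le\zeta$ with probability at least $1-\delta/2$. Smoothness and $\|\mathbf K\|\le l$ imply

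$$\mathcal E(f_\alpha)-\mathcal C(\mathbf K)\le\frac\beta{2l}\|\mathbf Ke\|^2+\mu e^{\mathrm T}\mathbf Ke\le\Big(\frac\beta2+\mu\Big)\zeta .$$

Also $\|e\|^2\le\zeta/\lambda$. Thus $\widetilde O(1+1/\lambda)$ sweeps give both guarantees.

A sweep multiplies once by $\mathbf K$ and at most once by $\mathbf K_S$ for each nonempty cell $S$. By Lemma 1,

$$\sum_{S\ne\emptyset\text{ of level }j}|S-S|\le l+2^j|D_{2^{-j}}| .$$

The right side has expectation at most $3|D|$, and at most $6|D|$ after the conditioning in step 1. By Lemma 2, a sweep takes expected time $\widetilde O(|D|)$. One more product gives $\mathcal E(f_\alpha)$.

For a 1-Lipschitz loss $V$, the Moreau envelope

$$V^\varepsilon(t)=\min_s\Big\{V(s)+\frac{(t-s)^2}{2\varepsilon}\Big\}$$

is nonnegative, convex, 1-Lipschitz, and $(1/\varepsilon)$-smooth. It satisfies $V-\varepsilon/2\le V^\varepsilon\le V$. Solving the smoothed problem to accuracy $\varepsilon/2$ proves the last claim. ■

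*Corollary 1:* Let $\mu\ge1/l$ and $|y_i|,|\dot y_i|\le1$. After preprocessing, in expected time $\widetilde O(|D|)$ and with probability at least $0.9$, one can compute $\mathcal C_{\rm ree}$ within $\varepsilon$ and $\mathcal C_{\rm ipe}$ within $\varepsilon+O(\sigma^2l^{-1/2})$.

*Proof:* Theorem 3 gives $\mathcal C_{\rm ree}$ and the first term of $\mathcal C_{\rm ipe}$. For the trace, we use Hutchinson's estimator [27]. If $g$ is a vector of independent random signs, then $\|g-\mu l\mathbf K_\mu^{-1}g\|^2/l$ has mean $\operatorname{trace}(\mathbf K^2\mathbf K_\mu^{-2})/l$ and variance at most $2/l$. It takes one more application of Theorem 3. ■

### C. Approximate Kernel Selection

Algorithm 2 applies the solver to slices. The slices and their difference sets are shared by all candidates.

---

**Algorithm 2** Kernel Selection on Slices

**Input:** $X$, standard losses $V_i$, kernels $\kappa_1,\dots,\kappa_N$, $\mu$, $\varepsilon$, $\delta$;
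**Output:** A selected kernel;

1. If the losses are not 2-smooth, replace each $V_i$ by $V_i^{\varepsilon/4}$;
2. Set $n=\min\{l,\lceil(200/\varepsilon)^2/\mu\rceil\}$;
3. Draw and preprocess $O(\log(2N/\delta))$ independent slices;
4. For each kernel and each slice, compute $\widetilde{\mathcal C}$ within $\varepsilon/8$ by Theorem 3, with failure probability $1/8$;
5. **Return** the kernel whose median estimate is smallest;

---

*Theorem 4:* For stationary kernels on $X$, standard losses, and $\mu,\varepsilon\in(0,1]$, Algorithm 2 selects to accuracy $\varepsilon$ with probability at least $1-\delta$. The expected time and number of kernel evaluations per candidate are

$$\widetilde O\big(\rho\,\mu^{-1}\varepsilon^{-2}\big).$$

The shared preprocessing takes expected time $\widetilde O\big(d(l+\rho\mu^{-1}\varepsilon^{-2})\big)$.

*Proof:* Step 1 changes each criterion by at most $\varepsilon/8$. Afterward, the losses are standard and $\beta$-smooth with $\beta\le4/\varepsilon$.

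If $n=l$, the slice is $X$ and causes no error. Otherwise, Theorem 1 and Markov's inequality show that the slicing error exceeds $\varepsilon/4$ with probability at most $1/16$. Each estimate is therefore within $\varepsilon/2$ of the criterion with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $N$ medians are within $\varepsilon/2$ with probability at least $1-\delta$. This proves correctness.

On a nonempty slice, $\widetilde{\mathcal E}$ is $|S|/n$ times the objective (1) for the sample $S$ with parameter $\mu n/|S|$. By Theorems 1 and 3, its expected cost is

$$\widetilde O\Big(\rho n\Big(1+\frac\beta{\mu n}\Big)\Big)=\widetilde O\big(\rho\mu^{-1}\varepsilon^{-2}\big).$$

Finding a slice takes time $\widetilde O(dl)$, and preprocessing it takes time $\widetilde O(d|S-S|)$. ■

Since also $\mathbb E|S-S|\le\mathbb E|S|^2\le2n^2$, the factor $\rho$ may be replaced by $\min\{\rho,\mu^{-1}\varepsilon^{-2}\}$.

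## VII. Lower Bounds

This section uses the square loss. An algorithm knows the inputs and labels, may be randomized and adaptive, and pays only for kernel evaluations.

### A. Precise Selection on Every Input Set

*Theorem 5:* Let $X$ be any input set with $l\ge2$, and let $\mu=1/l$ and $y=\mathbf 1$. Selecting between two global stationary kernels to accuracy $1/(10l)$, with probability at least $2/3$, requires at least $(|D|-1)/6$ evaluations in the worst case.

*Proof:* Let $k_0$ equal $1/2$ at the origin and vanish on the rest of $\mathbb Z^d$. For $z\in D\setminus\{0\}$, let $k_z$ agree with $k_0$ except that $k_z(\pm z)=1/4$. These kernels are global. Their spectral densities, relative to the uniform distribution on $[-\pi,\pi]^d$, are $1/2$ and $(1+\cos\langle\omega,z\rangle)/2$.

The criterion of $k_0$ is $2/3$. That of $k_z$ is $\frac2{3l}\mathbf 1^{\mathrm T}(\mathbf I+\mathbf B/6)^{-1}\mathbf 1$, where $\mathbf B$ is the adjacency matrix of a graph with degrees at most 2 and at least one edge. Put $m=\mathbf 1^{\mathrm T}\mathbf B\mathbf 1\ge2$, so that $\|\mathbf B\mathbf 1\|^2\le2m$. For $|t|\le1/3$ we have $(1+t)^{-1}\le1-t+\frac32t^2$. The criterion of $k_z$ is therefore at most

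$$\frac2{3l}\Big(l-\frac m6+\frac m{12}\Big)\le\frac23-\frac1{9l}.$$

Present $k_0$ and $k_z$ in random order, with $\{z,-z\}$ chosen uniformly. There are $|D|-1$ equally likely instances, and the algorithm must return $k_z$. Fix its coins and run it on two copies of $k_0$. If it makes $Q$ evaluations, its run changes on at most $Q$ instances, and its unchanged answer is correct on half of all instances. Its success probability is at most $1/2+Q/(|D|-1)$. ■

Thus, for $\mu=1/l$, Theorem 3 is optimal up to logarithmic factors on each individual input set.

### B. Selection to Constant Accuracy

We use a theorem of Bansal and Sinha [25]. Fix $q\ge2$ and $\tau=2^{-5q}$. Let $n$ be a power of two, let $\mathbf H$ be the orthogonal Walsh–Hadamard matrix of order $n$, and let $\mathbf Z_1,\dots,\mathbf Z_q$ be diagonal sign matrices. Define

$$F=\frac1n\mathbf 1^{\mathrm T}\mathbf Z_q\mathbf H\mathbf Z_{q-1}\cdots\mathbf H\mathbf Z_1\mathbf 1 .$$

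Then distinguishing $F\ge\tau$ from $|F|\le\tau/2$ with probability $0.6$ requires $\Omega_q((n/\log n)^{1-1/q})$ randomized queries to the signs.

*Theorem 6:* For every $\eta>0$, there are $\varepsilon,c>0$ with the following property. Whenever $1/c\le\rho_0\le c/\mu$, there are arbitrarily large samples with $\rho\le\rho_0$ on which selecting between two global stationary kernels to accuracy $\varepsilon$, with probability at least $2/3$, requires at least $c\rho_0^{1-\eta}/\mu$ evaluations.

*Proof:* Fix $q\ge2$ with $q>1/\eta$. All constants below depend only on $q$. Let $n$ be the largest power of two with $12qn\le\rho_0$, and put $m=3qn$ and $T=\lfloor1/(\mu m)\rfloor$. Multiplying a kernel and $\mu$ by a common factor leaves the criterion unchanged. We may therefore work with $\mu=1/(mT)$ and scale the kernels down afterward.

*Step 1: A matrix that encodes $F$.* Let $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_q$ be independent uniform permutation matrices. With $r=3q-1$, define the orthogonal matrices

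$$(\mathbf G_1,\dots,\mathbf G_r)=(\boldsymbol\Pi_1\mathbf Z_1,\ \boldsymbol\Pi_1^{\mathrm T},\ \mathbf H,\ \dots,\ \mathbf H,\ \boldsymbol\Pi_q\mathbf Z_q,\ \boldsymbol\Pi_q^{\mathrm T}).$$

Divide $m$ indices into layers $0,\dots,r$ of size $n$. Let $\mathbf M$ be symmetric and block tridiagonal, with identity diagonal blocks and with block $(j,j-1)$ equal to $-\mathbf G_j/4$. Let $b$ be the indicator vector of layers $0$ and $r$.

Conjugation by the block diagonal matrix with blocks $\mathbf G_j\cdots\mathbf G_1$ turns $\mathbf M$ into $(\mathbf I-\mathbf J/4)\otimes\mathbf I_n$, where $\mathbf J$ is the adjacency matrix of a path. With $\mathbf R=(2\mathbf I-\mathbf J/4)^{-1}$, it follows that

$$\frac1mb^{\mathrm T}(\mathbf M+\mathbf I)^{-1}b=\frac2{3q}(R_{00}+R_{0r}F). \tag{7}$$

The Neumann series gives $R_{0r}>0$ and $R_{00}\ge1/2$. Also $R_{00}+R_{0r}\le\|\mathbf R\|\le2/3$. Set

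$$g=\frac{\tau R_{0r}}{6q},\qquad\varepsilon=\frac g4,\qquad T_0=\Big\lfloor\frac{gT}4\Big\rfloor .$$

For small enough $c$, we have $T_0\ge1$ and $nT_0=\Omega(1/\mu)$.

*Step 2: The sample and the kernel.* Let $\mathbf e_u$ be the standard basis vectors of $\mathbb Z^m$. For any $T'\ge1$, take

$$X=\{(\mathbf e_u,t,t'):1\le u\le m,\ 0\le t<T,\ 0\le t'<T'\},$$

and give $(\mathbf e_u,t,t')$ the label $b_u$. Then $\rho\le4m\le\rho_0$.

Call the layers $3j-2$ *hidden*. For $u$ in a hidden layer, draw an independent uniform shift $s_u\in\{0,\dots,T_0-1\}$. For all other $u$, let $s_u=0$. Define

$$\kappa\big((\mathbf e_u,t,t'),(\mathbf e_v,\bar t,\bar t')\big)=M_{uv}\,\mathbb 1[t-s_u=\bar t-s_v]. \tag{8}$$

To see that (8) is a global stationary kernel, let $\boldsymbol\Sigma=\sin(\pi\mathbf M/2)$ entrywise. Its diagonal blocks are identities. The nonzero entries of each $\mathbf G_j$ have equal magnitude, so the off-diagonal blocks of $\boldsymbol\Sigma$ have norm at most $\pi/8<1/2$. Hence $\boldsymbol\Sigma\succ0$.

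The signs $\zeta_u$ of a centered Gaussian vector with covariance $\boldsymbol\Sigma$ satisfy $\mathbb E\zeta_u\zeta_v=\frac2\pi\arcsin\Sigma_{uv}=M_{uv}$. Draw $\vartheta$ uniformly from $[-\pi,\pi]$, independently of $\zeta$, and put

$$\omega=\big((\pi\mathbb 1[\zeta_u=-1]-\vartheta s_u)_{u\le m},\ \vartheta,\ 0\big).$$

Then (8) equals $\mathbb E_\omega\cos\langle\omega,x-\bar x\rangle$, as required.

*Step 3: Selection decides the problem.* The last coordinate only duplicates the sample, so it does not affect the criterion. For $T'=1$, the kernel matrix splits into blocks indexed by $t-s_u$. Of these, $T-T_0+1$ are copies of $\mathbf M$, and at most $2(T_0-1)$ others are principal submatrices of $\mathbf M$. Each block contributes between $0$ and $1/T$ to the criterion. The criterion is therefore within $2T_0/T\le g/2$ of (7).

As the second candidate, take the global kernel $a\,\mathbb 1[(u,t)=(v,\bar t)]$. Its criterion is $2/(3q(1+a))$. Choose $a\in[0,1]$ so that this equals the value of (7) at $F=3\tau/4$. The first candidate is worse by at least $g/2$ if $F\ge\tau$, and better by at least $g/2$ if $|F|\le\tau/2$. Selection to accuracy $\varepsilon$ distinguishes the two cases.

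*Step 4: Each sign is expensive.* Consider an entry of (8) between hidden layer $3j-2$ and an adjacent layer. For some $i,u,s$ specified by the query, it tests whether $\boldsymbol\Pi_j$ sends $i$ to $u$ and $s_u=s$. The entry is zero if the test fails. Otherwise it depends on at most the $i$th sign of $\mathbf Z_j$. All other entries are known in advance.

Call the first successful test for a pair $(j,i)$ a *hit*. Fix the signs and the coins of an algorithm that makes $Q$ evaluations, and let $1\le\nu\le n/2$. The positions of its first $\nu$ hits determine its run up to the last of them. They therefore specify tests for $\nu$ distinct pairs, which all succeed with probability at most $((n-\nu)T_0)^{-\nu}$. If $Q\le\nu nT_0/100$, then

$$\Pr(\text{at least }\nu\text{ hits})\le\binom Q\nu\Big(\frac2{nT_0}\Big)^\nu\le\Big(\frac{2\mathrm e}{100}\Big)^\nu<0.06 .$$

A simulator can draw the permutations and shifts itself, query one sign per hit, and stop at the $\nu$th hit. It solves the sign problem with probability greater than $0.6$ using at most $\nu$ queries. By [25], this is impossible when $\nu$ is a small constant multiple of $(n/\log n)^{1-1/q}$. For this $\nu$, we conclude that $Q>\nu nT_0/100=\Omega(\rho_0^{1-\eta}/\mu)$. ■

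### C. Fast Training Forces Additive Structure

The last theorem concerns training at moderate accuracy on an arbitrary input set. The kernels in its proof are stationary on $X$ but need not be global.

*Theorem 7:* Let $X$ be any input set with $l\ge2$, and let $\mu=1/l$ and $y=\mathbf 1$. Suppose that, for every stationary kernel on $X$, an algorithm makes at most $Q$ evaluations and returns $\alpha$ with $\mathbb E\,\mathcal E(f_\alpha)\le\mathcal C(\mathbf K)+\varepsilon$. Then there is a set $X'\subseteq X$ with

$$|X\setminus X'|=O(\varepsilon\,l\log^3l),\qquad|X'-X'|\le\frac{3(2Q+1)^2}l .$$

*Proof:* Independently for each pair $\{z,-z\}\subseteq D\setminus\{0\}$, let $\zeta_z=\zeta_{-z}$ equal $1$ or $-1$ with probability $1/(2l)$ each, and $0$ otherwise. Put $\zeta_0=0$ and

$$\mathbf B=[\zeta_{x_i-x_j}],\qquad\Delta=2\lceil8\log_2l\rceil,\qquad\tau=\frac1{8\Delta^{3/2}},\qquad\mathbf K=\mathbf I+\tau\mathbf B .$$

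A row of $\mathbf B$ involves fewer than $l$ independent variables, each at most twice. At least $t$ of them are nonzero with probability at most $1/t!\le2^{1-t}$. Hence the event $\mathcal G$ that every row has at most $\Delta$ nonzero entries fails with probability at most $2l^{-7}$. On $\mathcal G$, we have $\|\tau\mathbf B\|\le\tau\Delta\le1/8$, so $\mathbf K$ is a stationary kernel on $X$.

Run the algorithm on $\mathbf K$, allowing it at most $Q$ evaluations even outside $\mathcal G$. Write $\mathbf B=\mathbf B_1+\mathbf B_2$, where $\mathbf B_2$ holds the variables that were not read. Let $U$ be the number of off-diagonal positions whose variable was not read, and let $\nu$ be the number of nonzero entries of $\mathbf B_2$. Given the run, the unread variables keep their original distribution. Thus $\mathbb E\nu=\mathbb EU/l$.

Condition on the run and on the support of $\mathbf B_2$, and assume that $\mathcal G$ holds. The unread nonzero variables are then independent uniform signs. Define

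$$\alpha^\pm=(2\mathbf I+\tau\mathbf B_1\pm\tau\mathbf B_2)^{-1}\mathbf 1 .$$

The Neumann series gives $\|\alpha^--\frac12\mathbf 1\|_\infty\le\tau\Delta/2$, and hence

$$\big\|\mathbf B_2(\alpha^--\tfrac12\mathbf 1)\big\|\le\frac{\tau\Delta}2\sqrt{\Delta\nu}=\frac{\sqrt\nu}{16}.$$

Since $\mathbb E\|\mathbf B_2\mathbf 1\|^2\ge\nu$, Minkowski's inequality yields $\mathbb E\|\mathbf B_2\alpha^-\|^2\ge\nu/6$. The identity $(2\mathbf I+\tau\mathbf B)(\alpha^--\alpha^+)=2\tau\mathbf B_2\alpha^-$ then gives

$$\mathbb E\|\alpha^+-\alpha^-\|^2\ge\frac{\tau^2\nu}{24}.$$

The excess error of the output is

$$\frac1l(\alpha-\alpha^+)^{\mathrm T}\mathbf K(\mathbf K+\mathbf I)(\alpha-\alpha^+)\ge\frac1l\|\alpha-\alpha^+\|^2 .$$

Reversing all unread signs preserves their distribution and the output $\alpha$, and it exchanges $\alpha^+$ with $\alpha^-$. The conditional expected excess is therefore at least

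$$\frac1{4l}\,\mathbb E\|\alpha^+-\alpha^-\|^2\ge\frac{\tau^2\nu}{96l}.$$

Removing the conditioning gives $\mathbb E[\nu\mathbb 1_{\mathcal G}]\le96\varepsilon l/\tau^2$. Since $\nu\le l^2$, we obtain

$$\mathbb EU\le96\varepsilon l^2/\tau^2+2l^{-4}.$$

Fix a run in which $U$ is at most this bound. Let $D'$ consist of zero, the differences that were read, and their negatives, so that $|D'|\le2Q+1$. Let $X'$ consist of the points $x\in X$ such that $x-v\in D'$ for at least $2l/3$ points $v\in X$. Then

$$|X\setminus X'|\le\frac{3U}l\le\frac{288\varepsilon l}{\tau^2}+6l^{-5}.$$

The left side is an integer and $6l^{-5}<1/2$. So the left side is at most $576\varepsilon l/\tau^2=O(\varepsilon l\log^3l)$.

Finally, for $x,x'\in X'$, at least $l/3$ points $v$ have both $x-v$ and $x'-v$ in $D'$. Each element of $X'-X'$ is thus the difference of at least $l/3$ distinct pairs in $D'\times D'$. Hence $|X'-X'|\le3|D'|^2/l$. ■

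## VIII. Conclusion

This article related the cost of stationary kernel methods to the difference set of the inputs. A random linear hash gives an order that is independent enough for a damped coordinate method to converge and structured enough for each sweep to be computed with circulant matrices. For smooth losses and $\mu\ge1/l$, this gives training in time $\widetilde O(|D|)$. For standard losses, the same hash gives selection in time $\widetilde O(\rho\mu^{-1}\varepsilon^{-2})$ per candidate.

For the square loss, the lower bounds show that the dependence on the difference set cannot be removed. They concern whole classes of stationary kernels, so faster methods may exist for a particular family such as the Gaussian kernels. We have not determined the optimal dependence on $\varepsilon$, or the cost of training when $\mu$ is far below $1/l$. The results are theoretical, and no experiments are reported.
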